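\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The sample complexity of implicitly convex two-stage stochastic MPECs with moving constraint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complexity guarantees for implicit methods on two-stage stochastic mathematical programs with equilibrium constraints (SMPECs) depend on a Lipschitz modulus of the implicit objective. When the leader's decision moves the follower's feasible set, the size of the data does not control this modulus. We determine, up to logarithmic factors, how many scenarios are needed without it. We assume that the lower-level map is bounded, Lipschitz and strongly monotone; that the lower-level constraints are jointly convex, bounded, and feasible on a neighborhood of the leader's set $\X\subset\R^n$; that the leader's cost has a square-integrable Lipschitz modulus; and that the expected implicit objective is convex on $\X$. The following statements hold for large $n$ and small $\epsilon$, with the constants in these assumptions fixed.
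{\bf (I). Unrestricted methods.} The minimax number of scenarios for an $\epsilon$-optimal decision is $\tilde\Theta(n^{2/3}\epsilon^{-2})$. This lies strictly between the dimension-free rate for fixed feasible sets and the rate $n\epsilon^{-2}$ given by uniform convergence. It is attained by a zeroth-order scheme that solves exponentially many lower-level problems. The lower bound holds for every estimator, even when the follower solves a quadratic program in two variables.
{\bf (II). Limited evaluations.} At fixed accuracy, with $e^h\,{\rm poly}(n)$ evaluations and $1\le h\le n^{2/3}$, the minimax number of scenarios is $\tilde\Theta(n/\sqrt h)$. Methods making polynomially many evaluations therefore lose a factor $n^{1/3}$.
{\bf (III). H\"older integrands.} For stochastic programs with a convex mean and $\alpha$-H\"older integrands with square-integrable modulus, $0<\alpha<1$, the exponent $2/3$ in (I) becomes $2(1-\alpha)/(2-\alpha)$.
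\end{abstract}

\section{Introduction}
We study the two-stage stochastic mathematical program with equilibrium constraints
\begin{equation}\tag{SMPEC$^{\bf 2s}$}\label{smpec}
\begin{aligned}
\min_{x\in\X}\quad & f^{\bf imp}(x)\triangleq\E[\tilde f(x,y(x,\omega),\omega)]\\
\mbox{subject to}\quad & y(x,\omega)\in\mbox{SOL}(\Y(x,\omega),G(x,\bullet,\omega)).
\end{aligned}
\end{equation}
Here $\mbox{SOL}(Y,F)$ is the set of $y\in Y$ with $F(y)^T(y'-y)\ge0$ for all $y'\in Y$. A leader commits to $x\in\X\subset\R^n$, a scenario $\omega$ is realized, and the followers settle at an equilibrium. Such models describe capacity planning, network design and Stackelberg competition under uncertainty~\cite{LPR,PW,SX}. The law of $\omega$ is known only through samples. We write
\[
\Phi(x,\omega)\triangleq\tilde f(x,y(x,\omega),\omega)
\]
for the implicit cost in one scenario.

Cui, Shanbhag and Yousefian~\cite{CSY} gave non-asymptotic guarantees for this problem by applying randomized smoothing to $\Phi$. They take $G$ strongly monotone and $\Phi(\bullet,\omega)$ Lipschitz, with root-mean-square modulus $L_0$. When $f^{\bf imp}$ is convex, their exact scheme finds a global $\epsilon$-minimizer from $\mathcal O(n^2L_0^2\epsilon^{-2})$ scenarios. Only the expectation has to be convex, so the sampled problems may all be nonconvex. We ask how many scenarios are really needed in this regime, when regularity is assumed of the data $\tilde f$, $G$ and $\Y$ in place of the derived function $\Phi$.

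\medskip
\noindent{\bf\large 1.1. Problems of interest.} The answer depends on whether the leader can move the follower's feasible set.

\smallskip
\noindent(i) {\bf Fixed constraint sets.} If $\Y(x,\omega)$ does not depend on $x$, strong monotonicity and Lipschitz data bound $L_0$. Stochastic approximation with a gradient, or with many function values, per scenario then has the dimension-free rate $\epsilon^{-2}$~\cite{NJLS,DJWW}.

\smallskip
\noindent(ii) {\bf Moving constraint sets.} In recourse models the first-stage decision usually supplies capacity to the second stage. For $0<\sigma\le1$ and a capacity $\xi$, consider
\begin{equation}\label{follower}
\Y(\xi)=\{y\in[0,1]^2:\ \sqrt\sigma\,y_1-y_2\le\xi\},\qquad G(y)=y-(\sqrt\sigma,-1).
\end{equation}
This follower wants activity level $y_1=\sqrt\sigma$ and can buy extra capacity $y_2$ at a penalty. The data are of order one, $G$ has condition number one, and the problem is feasible for all $\xi\ge-1$. Yet $y_1(\xi)=\min\{\xi,\sigma\}/\sqrt\sigma$ for $\xi\ge0$ (Lemma~\ref{lem:follower}), and its slope is unbounded as $\sigma\to0$. What survives uniformly is H\"older continuity with exponent $1/2$. This is the case that we resolve.

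\medskip
\noindent{\bf\large 1.2. Gaps and Contributions.} Three gaps separate the existing theory from this case.

\smallskip
\noindent(a) {\it Reliance on a Lipschitz modulus.} Sharper zeroth-order methods are known for convex~\cite{DJWW,Shamir} and nonconvex~\cite{KS,BuK} objectives, and the implicit approach has been extended to networks with parametrized feasible sets~\cite{ESY}. These bounds all grow with a Lipschitz modulus of the objective. A smoothing method for variational inequality constraints on moving sets is studied in~\cite{CZZ}.

\smallskip
\noindent(b) {\it Linear dependence on the dimension without such a modulus.} Covering arguments, which underlie sample-average approximation (SAA)~\cite{SN,SX}, tolerate H\"older integrands and give sample sizes $\tO(n\epsilon^{-2})$. SAA can require a number of samples linear in $n$ even for convex Lipschitz integrands~\cite{Feldman}.

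\smallskip
\noindent(c) {\it Absence of lower bounds.} To our knowledge it was not known whether moving constraints force any dependence on $n$, or whether the answer changes when computation is limited.

\begin{table}[t]
\centering\small
\caption{Scenarios needed for \eqref{smpec} under Assumptions~\ref{ass:data}--\ref{ass:convex}, up to logarithmic factors, for large $n$, $\epsilon\le1/72$ and $1\le h\le n^{2/3}$.}\label{table}
\smallskip
\begin{tabular}{|l||c|c|}
\hline
Evaluations allowed & Upper bound & Lower bound\\ \hline
Unrestricted & $n^{2/3}\epsilon^{-2}$ (Thm.~\ref{thm:upper}) & $n^{2/3}\epsilon^{-2}$ (Thm.~\ref{thm:lower})\\
$e^h\,{\rm poly}(n/\epsilon)$ & $nh^{-1/2}\epsilon^{-3}$ (Thm.~\ref{thm:upperQ}) & $nh^{-1/2}\epsilon^{-2}$ (Thm.~\ref{thm:lowerQ})\\
${\rm poly}(n/\epsilon)$ & $n\epsilon^{-3}$ (Thm.~\ref{thm:upperQ}) & $n\epsilon^{-2}$ (Thm.~\ref{thm:lowerQ})\\ \hline
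\end{tabular}
\end{table}

\medskip
\noindent{\bf Contributions.} Table~\ref{table} collects the results. They require Assumption~\ref{ass:data} on the data and convexity of $f^{\bf imp}$ on $\X$. The schemes use exact lower-level solutions. The lower bounds are for large $n$ and $\epsilon\le1/72$.

\smallskip
\noindent{\bf (1) The minimax rate.}

\noindent{\bf (1-i)} {\it Upper bound.} Algorithm~\ref{alg:list} uses $\tO(n^{2/3}\epsilon^{-2})$ scenarios. It maintains an exponentially long list of candidate decisions and halves the logarithm of its length in each round. The convex hull of the list serves as the region over which the implicit function is smoothed.

\noindent{\bf (1-ii)} {\it Lower bound.} Every estimator needs $\Omega(n^{2/3}\epsilon^{-2}/\ln n)$ scenarios, even if it sees the complete data of each one. In the hard instances $\X$ is a product of simplices and the only nontrivial follower is \eqref{follower}.

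\smallskip
\noindent{\bf (2) The trade-off between scenarios and evaluations.} At fixed accuracy, the minimax number of scenarios with $e^h\,{\rm poly}(n)$ evaluations is $\tilde\Theta(n/\sqrt h)$ for $1\le h\le n^{2/3}$. Thus the exponential effort in (1-i) cannot be made polynomial. The lower bound allows derivatives and uses no hardness hypothesis. The two bounds differ by a factor $1/\epsilon$.

\smallskip
\noindent{\bf (3) Stochastic programs with H\"older integrands.} We prove all four theorems for $\alpha$-H\"older integrands with square-integrable modulus and convex mean. For $0<\alpha<1$ the minimax number of samples is $\tilde\Theta(n^\vartheta\epsilon^{-2})$, where
\begin{equation}\label{theta}
\vartheta\triangleq\frac{2(1-\alpha)}{2-\alpha}.
\end{equation}

The exponent $2/3$ comes from balancing two costs. A convex set can be cut into $e^h$ cells on each of which smoothed stochastic approximation has effective variance about $n/\sqrt h$. Choosing among the $e^h$ outputs has effective variance about $h$. These agree at $h=n^{2/3}$.

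Several ingredients come from earlier work. Smoothing the implicit function follows~\cite{CSY}. Gaussian gradient estimates are from~\cite{NS}, and shrinking toward an interior point is from~\cite{FKM}. The cells are obtained from the mean-width estimate of E.~Milman~\cite{Milman} and its recent counterpart by Bizeul and Klartag~\cite{BK}. Screening uses the median of means~\cite{LM}. The lower bounds borrow the maximum over a random subset of a code from Feldman~\cite{Feldman}, and the random-coding argument for list recovery from coding theory~\cite{Guruswami}. Hiding a region from polynomially many queries is familiar from approximately convex optimization~\cite{SV,RL}.

\medskip
\noindent{\bf Notation.} The Euclidean norm, unit ball and projection are $\|\cdot\|$, $\mathbb B$ and $\Pi$. We put $[q]=\{1,\dots,q\}$. The letter $z$ denotes a standard Gaussian vector. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\ln(n/\epsilon)$ and constants depending on $\alpha$. The letter $C$ denotes absolute constants. From now on $f=f^{\bf imp}=\E[\Phi(\bullet,\omega)]$ and $f^*=\min_\X f$.

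\section{Preliminaries}
Section~\ref{sec:def} states the assumptions and reduces them to a H\"older condition. Section~\ref{sec:gauss} constructs the smoothing distribution.

\subsection{Problem definition}\label{sec:def}
Throughout, the data are measurable in $\omega$ and $\Phi(x,\bullet)$ is integrable.

\begin{assumption}[{\bf Properties of the data}]\label{ass:data}
The set $\X\subset\R^n$ is nonempty, compact and convex, with diameter at most $D_\X$. There are $\eta_0>0$ and a compact convex set $\bar\Y\subset\R^m$ of diameter at most $D_\Y$ such that the following hold for every $\omega$.

\noindent(a) $\Y(x,\omega)$ is a nonempty closed subset of $\bar\Y$ for each $x\in\X+\eta_0\mathbb B$, and the graph of $\Y(\bullet,\omega)$ over this set is convex.

\noindent(b) On $\X\times\bar\Y$, the map $G(\bullet,\bullet,\omega)$ is $L_F$-Lipschitz, has norm at most $C_F$, and is $\mu_F$-strongly monotone in $y$.

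\noindent(c) $\tilde f(\bullet,\bullet,\omega)$ is $\tilde L_0(\omega)$-Lipschitz on $\X\times\bar\Y$, where $\E[\tilde L_0(\omega)^2]\le\tilde L_0^2$.
\end{assumption}

\begin{assumption}[{\bf Convexity of the implicit problem}]\label{ass:convex}
The function $f$ is convex on $\X$.
\end{assumption}

Assumption~\ref{ass:convex} is that of~\cite{CSY}. Under Assumption~\ref{ass:data} the lower-level solution exists and is unique. The next estimate is of a classical kind (cf.~\cite{Yen}), and we prove it to fix the constant.

\begin{proposition}[{\bf H\"older continuity of the implicit cost}]\label{prop:holder}
Let Assumption~\ref{ass:data} hold and put $\kappa=D_\Y(2C_F/\eta_0+L_F)/\mu_F$. For all $x,x'\in\X$,
\[
|\Phi(x,\omega)-\Phi(x',\omega)|\le\tilde L_0(\omega)\sqrt{(D_\X+\kappa)\|x-x'\|}.
\]
\end{proposition}
\begin{proof}
Suppress $\omega$. Let $r=\|x-x'\|>0$, $y=y(x)$ and $y'=y(x')$. The point $x''=x'+\eta_0(x'-x)/r$ lies in $\X+\eta_0\mathbb B$, so there is some $y''\in\Y(x'')$. By convexity of the graph, $(\eta_0y+ry'')/(\eta_0+r)$ belongs to $\Y(x')$. This point is within $D_\Y r/\eta_0$ of $y$. The variational inequality at $x'$ therefore gives
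\[
G(x',y')^T(y-y')\ge-C_FD_\Y r/\eta_0.
\]
Adding the same inequality with the roles of $x$ and $x'$ exchanged yields
\[
\mu_F\|y-y'\|^2-L_FD_\Y r\le(G(x,y)-G(x',y'))^T(y-y')\le2C_FD_\Y r/\eta_0 .
\]
Hence $\|(x,y)-(x',y')\|^2\le r^2+\kappa r\le(D_\X+\kappa)r$.
\end{proof}

\begin{definition}[{\bf The class $\Hc_\alpha$}]
Let $0<\alpha\le1$. A problem belongs to $\Hc_\alpha$ if $\X\subset\R^n$ is compact and convex with diameter at most one, $f=\E[\Phi(\bullet,\omega)]$ is convex on $\X$, and
\[
|\Phi(x,\omega)-\Phi(x',\omega)|\le L(\omega)\|x-x'\|^\alpha\quad\mbox{for all }x,x'\in\X,\qquad\E[L(\omega)^2]\le1 .
\]
\end{definition}

In this class $\max_\X f-f^*\le1$. By Proposition~\ref{prop:holder}, a problem satisfying Assumptions~\ref{ass:data}--\ref{ass:convex} belongs to $\Hc_{1/2}$ after $x$ is divided by $D_\X$ and $\Phi$ is divided by
\begin{equation}\label{scale}
B\triangleq\tilde L_0\sqrt{D_\X(D_\X+\kappa)}.
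\end{equation}

\begin{definition}[{\bf Methods}]\label{def:methods}
A method knows $\X$ and the constants in the assumptions. It draws $N$ independent scenarios, may randomize, and returns $\hat x\in\X$. It is {\it $\epsilon$-accurate} on a class if $\E[f(\hat x)]-f^*\le\epsilon$ for every problem in that class.

An {\it unrestricted} method sees all data of each drawn scenario. A method with {\it $Q$ evaluations} adaptively chooses at most $Q$ pairs, each consisting of a point $x\in\X$ and a drawn scenario $\omega$. For each pair it receives the value of $\Phi(\bullet,\omega)$ at $x$ and any derivatives there. For an SMPEC it also receives $\tilde f(x,\bullet,\omega)$ with its derivatives, and it is told $\Y(\bullet,\omega)$ and $G(\bullet,\bullet,\omega)$ for free.
\end{definition}

The extra information only strengthens the lower bounds. Our schemes use nothing but values of $\Phi$, each of which costs one lower-level solve.

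\subsection{Properties of Gaussian smoothing inside a convex set}\label{sec:gauss}
We need a Gaussian distribution that fits inside a given convex set and is nearly as wide as that set. For a convex body $K$ with the origin in its interior, let $\|v\|_K=\inf\{r>0:v\in rK\}$. We use the following result, in which no symmetry is assumed.

\begin{proposition}[{\bf E.~Milman~\cite{Milman}; Bizeul and Klartag~\cite{BK}}]\label{prop:MM}
There are absolute constants $C_0,a>0$ with the following property. If the uniform distribution on a convex body $K\subset\R^d$ has mean zero and identity covariance, then
\[
\E\Big[\max_{v\in K}z^Tv\Big]\le C_0\,d\ln^a(d+1),\qquad\E[\|z\|_K]\le C_0\ln^a(d+1).
\]
\end{proposition}

The first estimate is from~\cite{Milman} and the second is from~\cite{BK}. We also use two standard facts~\cite{Vershynin}. Gaussian concentration says that a $\lambda$-Lipschitz function of $z$ exceeds its mean by more than $\lambda r$ with probability at most $e^{-r^2/2}$. Sudakov's inequality says that, for $h\ge1$, a bounded set $K$ is covered by at most $e^h$ balls of radius $C\,\E[\sup_{v\in K}z^Tv]/\sqrt h$.

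For an integer $T\ge3$, which will be the batch size, put
\begin{equation}\label{deltaA}
\delta=(nT)^{-4},\qquad A=C_1\ln^{2a+1}(nT),
\end{equation}
where $C_1\ge1$ is a sufficiently large absolute constant.

\begin{lemma}[{\bf Smoothing distribution and cells}]\label{lem:cells}
Let $K\subset\R^n$ be compact and convex, of affine dimension $d\ge1$, and let $E=\operatorname{span}(K-K)$. There are $c\in K$ and a linear bijection $S:\R^d\to E$ such that the following hold.

\noindent{\rm(a)} With probability at least $1-\delta$, both $c+Sz$ and $c-Sz$ lie in $K$.

\noindent{\rm(b)} For every $h\ge1$, the set $K$ is a union of at most $e^h$ nonempty compact convex sets, called cells, such that $\|S^{-1}(x-x')\|\le An/\sqrt h$ whenever $x,x'$ lie in the same cell.
\end{lemma}
\begin{proof}
Let $c$ be the barycenter of $K$. Choose $S_0:\R^d\to E$ so that the uniform distribution on $K_0=S_0^{-1}(K-c)$ has identity covariance. Put $M=C_0\ln^a(d+1)$.

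The gauge $\|z\|_{K_0}$ is the maximum of $w^Tz$ over $w$ in the polar of $K_0$. Each such $w$ satisfies
\[
\|w\|/\sqrt{2\pi}=\E[(w^Tz)_+]\le\E[\|z\|_{K_0}]\le M.
\]
The gauge is thus $\sqrt{2\pi}M$-Lipschitz. By concentration, it exceeds $R=M(1+2\sqrt{\pi\ln(2/\delta)})$ with probability at most $\delta/2$. Taking $S=S_0/R$ proves (a).

The set $S^{-1}(K-c)=RK_0$ satisfies $\E[\max_{v\in RK_0}z^Tv]\le RMd$. By Sudakov's inequality it is covered by at most $e^h$ balls of diameter $2CRMd/\sqrt h\le An/\sqrt h$. Intersect these balls with $RK_0$ and map them back to $K$.
\end{proof}

\section{Zeroth-order methods for two-stage SMPECs}
Section~\ref{sec:local} analyzes a smoothed scheme on one cell and a rule for discarding poor candidates. Section~\ref{sec:list} combines them to obtain the minimax rate. Section~\ref{sec:budget} treats a limited number of evaluations. In this section the problem belongs to $\Hc_\alpha$ with $0<\alpha\le1$.

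\subsection{An implicit zeroth-order scheme on one cell}\label{sec:local}
Fix a compact convex set $K\subseteq\X$, with $E$, $c$ and $S$ from Lemma~\ref{lem:cells}. Let $Z\subseteq K$ be compact and convex. Suppose $\|S^{-1}(x-x')\|\le\rho$ for $x,x'\in Z$, where $\rho\ge1$. Given $t\in(0,1]$, define
\[
\Psi(x,z,\omega)=\Phi\big(\Pi_\X[(1-t)x+t(c+Sz)],\omega\big),\qquad\varrho=\rho/t .
\]
We equip $E$ with the Hilbert norm
\[
\|v\|_\rho^2=\|v\|^2+\rho^{-2}\|S^{-1}v\|^2
\]
and write $\|\cdot\|_*$ for its dual. In this norm $Z$ has diameter at most $\sqrt2$.

\begin{algorithm}[H]
\caption{Smoothed zeroth-order scheme on a cell}\label{alg:local}
\begin{algorithmic}[1]
\STATE {\bf input:} $c,S,Z,\rho,t$ and scenarios $\omega_1,\dots,\omega_T$
\STATE Choose $x_1\in Z$. Set $J:=\lceil n\varrho^2\rceil$ and $\gamma:=\varrho^{\alpha-1}/\sqrt T$
\FOR{$k=1,\dots,T$}
\STATE Draw independent $z_1,\dots,z_J$ and define a linear functional on $E$ by
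\[
g_k(v):=\frac{1-t}{tJ}\sum_{j=1}^J\big(\Psi(x_k,z_j,\omega_k)-\Psi(x_k,0,\omega_k)\big)\,z_j^TS^{-1}v
\]
\STATE $x_{k+1}:=\argmin_{x\in Z}\{\gamma g_k(x-x_k)+\frac12\|x-x_k\|_\rho^2\}$
\ENDFOR
\STATE Return $\hat x:=(1-t)\bar x+tc$, where $\bar x=\frac1T\sum_{k=1}^Tx_k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[{\bf Rate statement on a cell}]\label{lem:local}
The output of Algorithm~\ref{alg:local} lies in $K$. For every $u\in Z$,
\[
\E[f(\hat x)]-f(u)\le t\Big(\max_Kf-f(u)\Big)+\frac{2\varrho^{1-\alpha}}{\sqrt T}+2\varrho\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Subtracting a constant, assume $0\le f\le1$ on $\X$. Let $F(x)=\E[\Psi(x,z,\omega)]$ for $x\in c+E$. Replacing $x$ by $x+v$ has the same effect as replacing $z$ by $z+w$, where $w=\frac{1-t}tS^{-1}v$. Differentiating the Gaussian density gives
\begin{equation}\label{derivs}
DF(x)[v]=\E[\Psi\,z^Tw],\qquad D^2F(x)[v,v]=\E[\Psi\,((z^Tw)^2-\|w\|^2)].
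\end{equation}
In particular, $g_k$ is conditionally unbiased for $DF(x_k)$.

{\it Second moment.} Fix $x_k$, $\omega_k$ and $v\ne0$. Put $e=S^{-1}v/\|S^{-1}v\|$, and write $z=z^\perp+\zeta e$ with $\zeta$ a standard Gaussian independent of $z^\perp$. Subtracting $\Psi(x_k,z^\perp,\omega_k)$ from $\Psi$ does not change $\E_z[\Psi\zeta]$. The projection is nonexpansive and $\E|\zeta|^{1+\alpha}\le1$. Hence
\[
|\E_z[g_k(v)]|\le\frac{\|S^{-1}v\|}t\,L(\omega_k)\|tSe\|^\alpha
=L(\omega_k)\|v\|^\alpha\Big(\frac{\|S^{-1}v\|}t\Big)^{1-\alpha}\le L(\omega_k)\varrho^{1-\alpha}\|v\|_\rho .
\]
Since $\X$ has diameter at most one, $g_k$ is an average of $J$ conditionally independent functionals with dual norms at most $L(\omega_k)\varrho\|z_j\|$. Splitting into mean and variance, and using $\varrho\ge1$, we obtain
\[
\E[\|g_k\|_*^2\mid x_k]\le\varrho^{2-2\alpha}+n\varrho^2/J\le2\varrho^{2-2\alpha}.
\]
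The update is a projected step in a Hilbert norm, so
\[
\|x_{k+1}-u\|_\rho^2\le\|x_k-u\|_\rho^2-2\gamma g_k(x_k-u)+\gamma^2\|g_k\|_*^2.
\]
Summing and taking expectations gives
\begin{equation}\label{regret}
\frac1T\sum_{k=1}^T\E\big[DF(x_k)[x_k-u]\big]\le\frac1{\gamma T}+\gamma\varrho^{2-2\alpha}=\frac{2\varrho^{1-\alpha}}{\sqrt T}.
\end{equation}

{\it Approximate convexity.} The function $F$ need not be convex, because the Gaussian can leave $K$. Let $\mathcal E$ be the event in Lemma~\ref{lem:cells}(a), and put
\[
F_0(x)=\E[f((1-t)x+t(c+Sz))\mid\mathcal E],\qquad x\in K.
\]
Then $F_0$ is convex and $|F-F_0|\le\delta$ on $K$. For $x\in Z$, let $\phi(r)=F(x+r(u-x))$. Subtracting $1/2$ from $\Psi$ in \eqref{derivs} shows that $|\phi''|\le\frac12\varrho^2\E|\zeta^2-1|\le\varrho^2$. Thus, for $0<r\le1$,
\[
\phi'(0)\le\frac{\phi(r)-\phi(0)}r+\frac{r\varrho^2}2\le F_0(u)-F_0(x)+\frac{2\delta}r+\frac{r\varrho^2}2 .
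\]
The choice $r=2\sqrt\delta/\varrho$ yields $F_0(x)-F_0(u)\le DF(x)[x-u]+2\varrho\sqrt\delta$. By \eqref{regret} and convexity of $F_0$,
\[
\E[F_0(\bar x)]-F_0(u)\le2\varrho^{1-\alpha}/\sqrt T+2\varrho\sqrt\delta .
\]
The event $\mathcal E$ is symmetric in $z$, so Jensen's inequality gives $f(\hat x)\le F_0(\bar x)$. Convexity of $f$ gives $F_0(u)\le(1-t)f(u)+t\max_Kf$. The claim follows.
\end{proof}

The smoothing bias is governed by the variation of $f$ over $K$. We reduce it by taking $K$ to be the convex hull of candidates that have passed the following test.

\begin{lemma}[{\bf Screening}]\label{lem:screen}
Let $U\subset\X$ be nonempty with $|U|\le e^h$, where $h\ge1$. Put $\Lambda(h)=36\sqrt{(h+\ln T)/T}$. From $T$ scenarios and at most $T|U|$ evaluations one can compute a nonempty $U'\subseteq U$ with the following property. With probability at least $1-1/T$, the set $U'$ contains every minimizer of $f$ over $U$, and
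\[
f(x)\le\min_Uf+\Lambda(h)\qquad\mbox{for all }x\in\operatorname{conv}U' .
\]
\end{lemma}
\begin{proof}
Let $k_0=\lceil8(h+\ln T)\rceil\le9(h+\ln T)$. If $T<k_0$, then $\Lambda(h)\ge1$ and we take $U'=U$.

Otherwise fix $x_0\in U$ and split the scenarios into $k_0$ groups, each of size at least $T/(2k_0)$. Estimate $f(x)-f(x_0)$ by the median of the group averages of $\Phi(x,\omega)-\Phi(x_0,\omega)$. This variable has variance at most one. By Chebyshev's inequality, a group average errs by more than $\Lambda(h)/4\ge2\sqrt{2k_0/T}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k_0/8}\le e^{-h}/T$.

Keep the points whose estimates are within $\Lambda(h)/2$ of the smallest. If all errors are at most $\Lambda(h)/4$, every minimizer is kept and every kept point has $f\le\min_Uf+\Lambda(h)$. Convexity extends this bound to the hull.
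\end{proof}

\subsection{A scheme attaining the minimax rate}\label{sec:list}
With $\vartheta$ as in \eqref{theta}, put $h_i=2^in^\vartheta$. Let $\ell\ge0$ be the least integer with $h_\ell\ge n\ln(3T^{1/(2\alpha)})$. The usual volume bound shows that $\X$ contains a $T^{-1/(2\alpha)}$-net with at most $e^{h_\ell}$ points. For fixed $\alpha$ we have $\ell=\mathcal O(\ln(nT))$.

\begin{algorithm}[H]
\caption{List-reduction zeroth-order scheme for convex \eqref{smpec}}\label{alg:list}
\begin{algorithmic}[1]
\STATE {\bf input:} $T\ge3$ and a $T^{-1/(2\alpha)}$-net $U_\ell\subset\X$ with $|U_\ell|\le e^{h_\ell}$
\FOR{$i=\ell,\ell-1,\dots,1$}
\STATE Screen $U_i$ using $T$ new scenarios and $h=h_i$. Set $K:=\operatorname{conv}U_i'$
\STATE If $K$ is a single point, set $U_{i-1}:=K$ and go to the next $i$
\STATE Obtain $c$, $S$ and at most $e^{h_{i-1}}$ cells of $K$ from Lemma~\ref{lem:cells}
\STATE Draw $T$ new scenarios. Using this one batch, run Algorithm~\ref{alg:local} on every cell with
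\[
\rho:=An/\sqrt{h_{i-1}},\qquad t:=\sqrt{h_0/h_{i-1}}
\]
\STATE Let $U_{i-1}$ be the set of outputs
\ENDFOR
\STATE Screen $U_0$ using $T$ new scenarios and $h=h_0$. Return any $\hat x\in U_0'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\bf Rate and sample complexity of Algorithm~\ref{alg:list}}]\label{thm:upper}
Consider a problem in $\Hc_\alpha$, where $0<\alpha\le1$.

\noindent{\bf(a)} Algorithm~\ref{alg:list} draws at most $(2\ell+1)T$ scenarios, and
\[
\E[f(\hat x)]-f^*\le C(\ell+1)A\sqrt{n^\vartheta/T}.
\]
\noindent{\bf(b)} For $0<\epsilon\le1/2$ and a suitable $T$, it is $\epsilon$-accurate with $\tO(n^\vartheta\epsilon^{-2})$ scenarios and $\exp(\tO(n))$ evaluations.

\noindent{\bf(c)} Under Assumptions~\ref{ass:data}--\ref{ass:convex}, with $B$ as in \eqref{scale} and $\epsilon\le B/2$, problem \eqref{smpec} is solved to accuracy $\epsilon$ with $B^2n^{2/3}\epsilon^{-2}\operatorname{polylog}(nB/\epsilon)$ scenarios.
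\end{theorem}
\begin{proof}
{\bf(a)} Let $\Delta_i=\E[\min_{U_i}f]-f^*$. The choice of net gives $\Delta_\ell\le T^{-1/2}$. By construction, $|U_i|\le e^{h_i}$ for all $i$.

Consider round $i$, and condition on everything up to and including its screening step. Suppose that this step succeeded, and let $u\in U_i'$ minimize $f$ over $U_i$. If $K$ is a single point, nothing is lost in this round. Otherwise fix a cell containing $u$. This cell is determined before the second batch is drawn, so Lemma~\ref{lem:local} applies to it. Its output is an element of $U_{i-1}$, and we need no information about the other cells.

The parameters satisfy $t\le1$, $\rho=t\varrho$ and
\[
\varrho=An^{1-\vartheta/2}=An^{1/(2-\alpha)}\ge1,\qquad\varrho^{1-\alpha}\le An^{\vartheta/2},\qquad\varrho\sqrt\delta\le A/\sqrt T .
\]
(The proof of Lemma~\ref{lem:local} uses $\rho\ge1$ only through $\varrho\ge1$, so it applies in every round.) Moreover, $\max_Kf-f(u)\le\Lambda(h_i)$. Since $h_i=2h_{i-1}$ and $h_{i-1}\ge1$,
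\[
t\Lambda(h_i)=36\sqrt{\frac{h_0(h_i+\ln T)}{h_{i-1}T}}\le36\sqrt{\frac{n^\vartheta(2+\ln T)}T}.
\]
The conditional expectation of $\min_{U_{i-1}}f-f(u)$ is therefore at most $CA\sqrt{n^\vartheta/T}$. Screening fails with probability at most $1/T$, and the loss is then at most one. Hence
\[
\Delta_{i-1}\le\Delta_i+CA\sqrt{n^\vartheta/T}+1/T .
\]
The final screening adds at most $\Lambda(h_0)+1/T$. Summing these bounds proves (a).

{\bf(b)} Both $A$ and $\ell$ are polylogarithmic in $nT$, so $T=\tO(n^\vartheta\epsilon^{-2})$ suffices. Each round makes at most $e^{h_\ell}\operatorname{poly}(nT)$ evaluations.

{\bf(c)} Rescale as in \eqref{scale} and apply (b) with $\alpha=1/2$ and accuracy $\epsilon/B$.
\end{proof}

\begin{remark}[{\bf Why several rounds are used}]
A long list can be screened only coarsely, which forces a small $t$. It may, however, be replaced by a list that is still long, which allows small cells. These effects cancel, and $\rho/t$ is the same in every round.
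\end{remark}

\subsection{A scheme with a limited number of evaluations}\label{sec:budget}
A single round with $K=\X$ avoids the initial net.

\begin{theorem}[{\bf Sample complexity with limited evaluations}]\label{thm:upperQ}
Let $0<\alpha\le1$, $0<\epsilon\le1/2$ and $1\le h\le n^\vartheta$. There is an $\epsilon$-accurate method on $\Hc_\alpha$ that uses at most $e^h(n/\epsilon)^C$ evaluations and
\[
\tO\big((n^2/h)^{1-\alpha}\epsilon^{2\alpha-4}\big)
\]
scenarios. For $\alpha=1/2$ this is $\tO(nh^{-1/2}\epsilon^{-3})$.
\end{theorem}
\begin{proof}
We may assume that $\X$ is not a point. Apply Lemma~\ref{lem:cells} to $K=\X$. Run Algorithm~\ref{alg:local} on all cells with one batch of $T$ scenarios, using $\rho=An/\sqrt h$ and $t=\epsilon/4$. Screen the outputs with a second batch and return a survivor. Lemma~\ref{lem:local}, applied to a cell containing a minimizer, and Lemma~\ref{lem:screen} bound the expected error by
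\[
\frac\epsilon4+\frac2{\sqrt T}\Big(\frac{4An}{\epsilon\sqrt h}\Big)^{1-\alpha}+\frac{8A}{\epsilon T^2}+\Lambda(h)+\frac1T .
\]
The condition $h\le n^\vartheta$ is equivalent to $h\le(n^2/h)^{1-\alpha}$. A batch size of the stated order thus makes the error at most $\epsilon$. There are at most $e^hT(J+2)$ evaluations, and $T$ and $J$ are polynomial in $n/\epsilon$.
\end{proof}

\section{Lower bounds for two-stage SMPECs}
Both lower bounds use the same family of convex objectives, which we build in Section~\ref{sec:family}. Each objective has two parts. The first is a sum of small ramps, each of which can be produced by the follower \eqref{follower}. The second is Lipschitz and vanishes unless $x$ already carries much information about the minimizer. Section~\ref{sec:info} hides the second part among decoys, and Section~\ref{sec:query} hides it from evaluations.

\subsection{A family of capacity allocation problems}\label{sec:family}
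Fix $0<\alpha<1$ and put $s_*=\lfloor(n/142)^\vartheta\rfloor$. For an integer $1\le s\le s_*$, define
\[
q=\lfloor n/s\rfloor,\qquad b=(2s)^{-1/2},\qquad\sigma=100\,b/q .
\]
Since $\vartheta<1$, we have $q\ge400$ for all such $s$ once $n$ is large. Using also $q\ge n/(2s)$, we get
\begin{equation}\label{sigma}
\sigma\le b/4,\qquad\sigma\le142\sqrt s/n,\qquad s\sigma^{2-2\alpha}\le s^{2-\alpha}(142/n)^{2-2\alpha}\le1 .
\end{equation}
The leader divides each of $s$ budgets among $q$ sites:
\[
\X=\Big\{x\in\R_+^{s\times q}:\ \sum_{l=1}^qx_{j,l}=b\ \mbox{ for all }j\in[s]\Big\}.
\]
The remaining $n-sq$ coordinates are fixed at zero. This set has diameter one.

For a word $u\in[q]^s$, put
\begin{align*}
P_u(x)&=\frac1{\sqrt s}\sum_{j=1}^s\min\{x_{j,u_j},\sigma\},\\
V_u(x)&=\max_{\lambda\ge\sigma}\ \frac1{\sqrt s}\sum_{j=1}^s\Big(\min\{x_{j,u_j},\lambda\}-\frac{\lambda-\sigma}2\Big),\qquad W_u=V_u-P_u .
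\end{align*}
We say that $x$ {\it exposes} $u$ if $x_{j,u_j}\ge\sigma$ for more than $s/2$ indices $j$. The points that do not expose $u$ form an open set. The budget constraints imply
\begin{equation}\label{few}
|\{l\in[q]:x_{j,l}\ge\sigma\}|\le q/100\qquad\mbox{for all }x\in\X\mbox{ and }j\in[s].
\end{equation}

\begin{lemma}[{\bf Properties of the objectives}]\label{lem:V}
The following hold for each $u\in[q]^s$.

\noindent{\rm(a)} $V_u$ is concave, and $W_u$ is nonnegative and $1$-Lipschitz.

\noindent{\rm(b)} If $x$ does not expose $u$, then $W_u(x)=0$ and $V_u(x)\le\max_\X V_u-1/6$.
\end{lemma}
\begin{proof}
(a) The expression maximized in $V_u$ is jointly concave in $(x,\lambda)$, so $V_u$ is concave. Substituting $r=\lambda-\sigma$ gives
\begin{equation}\label{W}
W_u(x)=\max_{r\ge0}\ \frac1{\sqrt s}\sum_{j=1}^s\Big(\min\{(x_{j,u_j}-\sigma)_+,r\}-\frac r2\Big).
\end{equation}
This is a maximum of $1$-Lipschitz functions, and $r=0$ gives zero.

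(b) At most $s/2$ of the minima in \eqref{W} are positive, and each is at most $r$. Hence $W_u(x)=0$ and $V_u(x)\le\sqrt s\,\sigma\le\sqrt s\,b/4$. At the vertex with $x_{j,u_j}=b$ for all $j$, the choice $\lambda=b$ gives $V_u\ge\sqrt s\,b/2$. The difference is at least $1/(4\sqrt2)>1/6$.
\end{proof}

\begin{lemma}[{\bf The follower's response}]\label{lem:follower}
For $\xi\ge0$, the variational inequality with data \eqref{follower} has the solution $y=(\min\{\xi,\sigma\}/\sqrt\sigma,\,0)$.
\end{lemma}
\begin{proof}
This point is feasible. Let $y'\in\Y(\xi)$. If $\xi\ge\sigma$, then $G(y)=(0,1)$ and $G(y)^T(y'-y)=y_2'\ge0$. If $\xi<\sigma$, put $\theta=1-\xi/\sigma\in(0,1]$. Then $G(y)=(-\theta\sqrt\sigma,1)$, and
\[
G(y)^T(y'-y)=y_2'-\theta(\sqrt\sigma\,y_1'-\xi)\ge(1-\theta)y_2'\ge0 .\qedhere
\]
\end{proof}

Let $\mathcal S$ be the class of problems \eqref{smpec} that satisfy Assumptions~\ref{ass:data}--\ref{ass:convex} with
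\[
m=2,\qquad D_\X=\eta_0=\mu_F=L_F=\tilde L_0=1,\qquad D_\Y=\sqrt2,\qquad C_F=\sqrt5 .
\]

\begin{remark}[{\bf Realization as an SMPEC}]\label{rem:realize}
We will use only two kinds of integrand.

\noindent(i) A {\it ramp} $-\nu\min\{x_{j,l},\sigma\}$, with $\nu>0$, has $\alpha$-H\"older modulus at most $\nu\sigma^{1-\alpha}$ on $\X$. By Lemma~\ref{lem:follower}, it is the implicit cost for the follower \eqref{follower} with $\xi=x_{j,l}$ and the linear leader cost $\tilde f=-\nu\sqrt\sigma\,y_1$. The point $y=(0,1)$ is feasible for every $x\in\X+\mathbb B$.

\noindent(ii) A $\nu$-Lipschitz function of $x$ has $\alpha$-H\"older modulus at most $\nu$ on $\X$. We realize it by taking it as $\tilde f$, with the fixed set $[0,1]^2$ and the same $G$.

For $\alpha=1/2$, these bounds on the H\"older modulus are also Lipschitz moduli of $\tilde f$. The instances of $\Hc_{1/2}$ constructed below are therefore realized by problems in $\mathcal S$.
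\end{remark}

\subsection{Unrestricted methods}\label{sec:info}
An unrestricted method could read $u$ off the function $W_u$. We therefore restrict $u$ to a code in which few words are exposed at any one point.

\begin{lemma}[{\bf A code with short lists}]\label{lem:code}
There is a set $\U\subset[q]^s$ with $|\U|=2^s$ such that every $x\in\X$ exposes fewer than $q$ words of $\U$.
\end{lemma}
\begin{proof}
Draw $2^s$ independent uniform words. Fix sets $T_1,\dots,T_s\subset[q]$, each of size at most $q/100$. A random word has $u_j\in T_j$ for more than $s/2$ indices with probability at most $2^s100^{-s/2}=5^{-s}$. The probability that at least $q$ of the words do so is at most $(2^s5^{-s})^q$. There are at most $2^{sq}$ choices of the sets, so this happens for some choice with probability at most $(4/5)^{sq}$. Two words coincide with probability at most $(4/q)^s$. These two bounds sum to less than one, and \eqref{few} completes the proof.
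\end{proof}

\begin{theorem}[{\bf Lower bound for unrestricted methods}]\label{thm:lower}
Let $0<\alpha<1$. There are $n_0(\alpha)$ and an absolute constant $c_0>0$ such that the following hold for $n\ge n_0(\alpha)$ and $0<\epsilon\le1/72$.

\noindent{\bf(a)} Every unrestricted method that is $\epsilon$-accurate on $\Hc_\alpha$ draws $N\ge c_0\,n^\vartheta/(\epsilon^2\ln n)$ scenarios.

\noindent{\bf(b)} For $\alpha=1/2$ the same bound, $N\ge c_0\,n^{2/3}/(\epsilon^2\ln n)$, holds on the class $\mathcal S$. It remains true if one also requires $\tilde L_0(\omega)\le1/(72\epsilon)$ for every $\omega$.
\end{theorem}
\begin{proof}
Take $s=s_*$ and the code $\U$ of Lemma~\ref{lem:code}. Put $\beta=24\epsilon\le1/3$ and $p=3\beta^2\le1/3$.

{\it Decoys.} Let $\chi:\U\to[4qs]$ be a random map with independent uniform values. For $u\in\U$, define
\[
W_{u,\chi}(x)=\max\{W_v(x):v\in\U,\ \chi(v)=\chi(u)\},\qquad R_u=\E_\chi[W_{u,\chi}]-W_u .
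\]
The function $W_{u,\chi}$ is $1$-Lipschitz, and it is determined by $\chi$ and $\chi(u)$.

We claim that $R_u$ is $(1/s)$-Lipschitz on $\X$. Fix $x,x'\in\X$. Together they expose fewer than $2q$ words of $\U$. The probability that one of these words, other than $u$, has the label $\chi(u)$ is at most $1/(2s)$. If none has, then $W_{u,\chi}-W_u$ vanishes at both points by Lemma~\ref{lem:V}. In every case $W_{u,\chi}-W_u$ is $2$-Lipschitz. Taking expectations proves the claim.

{\it The instances.} For $u\in\U$, the integrand $\Phi(\bullet,\omega)$ is drawn as follows, with $j$ uniform on $[s]$ and $\chi$ drawn anew for each scenario.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Type & Probability & $\Phi(x,\omega)$ & Determined by\\ \hline
ramp & $p$ & $-(\beta\sqrt s/p)\min\{x_{j,u_j},\sigma\}$ & $j,\ u_j$\\
decoy & $p$ & $-(\beta/p)\,W_{u,\chi}(x)$ & $\chi,\ \chi(u)$\\
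correction & $p/s$ & $(\beta s/p)\,R_u(x)$ & $u$\\
null & $1-2p-p/s$ & $0$ & \\ \hline
\end{tabular}
\end{center}
The mean is
\[
f=-\beta P_u-\beta(W_u+R_u)+\beta R_u=-\beta V_u,
\]
which is convex. By \eqref{sigma} and Remark~\ref{rem:realize}, each of the first three types has modulus at most $\beta/p=1/(72\epsilon)$. Hence $\E[L^2]\le3p(\beta/p)^2=1$. The instance belongs to $\Hc_\alpha$, and for $\alpha=1/2$ it is realized in $\mathcal S$.

{\it Information.} Let $u$ be uniform on $\U$. The type of a scenario, the index $j$ and the map $\chi$ are independent of $u$. Given these, the entire scenario is determined by $u_j$, by $\chi(u)$ or by $u$, according to its type. Its mutual information with $u$ is therefore at most
\[
p\ln q+p\ln(4qs)+(p/s)\ln2^s\le p\ln(8n^2).
\]
The scenarios are independent given $u$. Thus the output satisfies $I(u;\hat x)\le Np\ln(8n^2)$.

Let $\pi_1$ be the probability that $\hat x$ exposes $u$. Under the product of the marginal laws of $u$ and $\hat x$, this event has probability at most $q/2^s$ by Lemma~\ref{lem:code}. Applying the data-processing inequality for relative entropy to the event gives
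\[
\pi_1\ln(2^s/q)-\ln2\le I(u;\hat x).
\]
Since $\vartheta>0$, for large $n$ we have $\ln(2^s/q)\ge s/2$ and $\ln2\le s/8$. If $Np\ln(8n^2)\le s/8$, it follows that $\pi_1\le1/2$. By Lemma~\ref{lem:V}(b), the expected error averaged over $u$ is then at least $\beta/12=2\epsilon$. An $\epsilon$-accurate method must therefore have
\[
N>\frac{s_*}{24\beta^2\ln(8n^2)},
\]
which proves both parts.
\end{proof}

\subsection{Methods with a limited number of evaluations}\label{sec:query}
A method that cannot search exhaustively will not find the region where $W_u$ is positive. Decoys are then unnecessary, and a much smaller $s$ can be used.

\begin{theorem}[{\bf Lower bound with limited evaluations}]\label{thm:lowerQ}
Let $0<\alpha<1$, $n\ge n_0(\alpha)$, $0<\epsilon\le1/72$ and $Q\ge2$. Every method with $Q$ evaluations that is $\epsilon$-accurate on $\Hc_\alpha$ draws
\[
N\ge\frac{c_1}{\epsilon^2\ln n}\Big(\frac{n^2}{\ln Q}\Big)^{1-\alpha}
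\]
scenarios, where $c_1>0$ is an absolute constant. For $\alpha=1/2$ the same bound holds on $\mathcal S$.
\end{theorem}
\begin{proof}
Let $s=\lceil\ln(4Q+4)\rceil\le6\ln Q$. If $s>s_*$, then $(n^2/\ln Q)^{1-\alpha}\le Cn^\vartheta$, and Theorem~\ref{thm:lower} gives the result. Assume from now on that $s\le s_*$.

Put $\beta=24\epsilon$ and $p=2\beta^2s\sigma^{2-2\alpha}$. By \eqref{sigma}, $p\le1/2$. For $u\in[q]^s$ and $j$ uniform on $[s]$, let
\[
\Phi(x,\omega)=\begin{cases}-(\beta\sqrt s/p)\min\{x_{j,u_j},\sigma\}&\mbox{with probability }p,\\-2\beta W_u(x)&\mbox{with probability }1/2,\\0&\mbox{otherwise.}\end{cases}
\]
Again $f=-\beta V_u$, and $\E[L^2]\le1/2+2\beta^2\le1$. The instance belongs to $\Hc_\alpha$, and for $\alpha=1/2$ it is realized in $\mathcal S$.

Let $u$ be uniform on $[q]^s$, and suppose $Np\le s/32$. Tell the method the type of every scenario and the pair $(j,u_j)$ of every ramp. This includes all lower-level data. By Markov's inequality, with probability at least $3/4$ there are at most $s/8$ ramps. Condition on such disclosed information and on the method's internal randomness. The undisclosed coordinates of $u$ remain independent and uniform.

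Run the method with $W_u$ replaced by the zero function. Its evaluation points and its output are then at most $Q+1$ fixed points of $\X$. To expose $u$, such a point must satisfy $x_{j,u_j}\ge\sigma$ for at least $3s/8$ undisclosed indices. By \eqref{few}, this has probability at most $2^s100^{-3s/8}\le e^{-s}$. Hence, with conditional probability at least $3/4$, none of the points exposes $u$.

In that case $W_u$ vanishes near every evaluation point, so the true run coincides with the modified run. Its output does not expose $u$. Altogether this happens with probability at least $1/2$, and Lemma~\ref{lem:V}(b) gives an expected error of at least $2\epsilon$. An $\epsilon$-accurate method must therefore have
\[
N>\frac s{32p}=\frac1{64\beta^2\sigma^{2-2\alpha}}\ge\frac1{64\beta^2}\Big(\frac{n^2}{142^2\,s}\Big)^{1-\alpha}.\qedhere
\]
\end{proof}

Combining the four theorems gives the results announced in the introduction.

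\begin{corollary}[{\bf Minimax sample complexity}]
Let $n$ be large and $0<\epsilon\le1/72$.

\noindent{\bf(a)} The least number of scenarios for which an unrestricted $\epsilon$-accurate method exists is $\tilde\Theta(n^{2/3}\epsilon^{-2})$ on $\mathcal S$. It is $\tilde\Theta(n^\vartheta\epsilon^{-2})$ on $\Hc_\alpha$ for each fixed $0<\alpha<1$.

\noindent{\bf(b)} Fix $\epsilon$ and a sufficiently large constant $C$. With $e^h(n/\epsilon)^C$ evaluations, where $1\le h\le n^{2/3}$, the least number of scenarios on $\mathcal S$ is $\tilde\Theta(n/\sqrt h)$.
\end{corollary}

\section{Concluding remarks}
Under Assumptions~\ref{ass:data}--\ref{ass:convex}, letting the leader move the follower's constraints changes the statistical difficulty of a two-stage SMPEC. Up to logarithmic factors, the minimax number of scenarios rises from $\epsilon^{-2}$ to $n^{2/3}\epsilon^{-2}$. Convexity of the implicit problem still saves a factor $n^{1/3}$ over uniform convergence. In the worst case, methods with polynomially many evaluations cannot realize this saving.

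We leave three questions open. First, with limited evaluations our bounds agree in $n$ and $h$ but differ by a factor $1/\epsilon$. Second, the hard instances use the square-integrability of $\tilde L_0(\omega)$ in full. Their moduli are bounded at fixed accuracy, but we have not determined the joint dependence on $n$ and $\epsilon$ under a bound that is uniform in $\epsilon$. Third, the hard instances are only required to be convex on $\X$, and their leader costs are nonconvex in individual scenarios. Convexity on a fixed neighborhood of $\X$, or further structure in $\tilde f$, may permit better rates.

\end{document}
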